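# Block-Jacobi methods with relaxed Newton-steps: multi-step quadratic convergence without orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-Jacobi methods with Newton steps converge locally quadratically if the search subspaces are orthogonal with respect to the Hessian. We show that this assumption can be dropped if blocks may be revisited and each step is multiplied by a scalar in $(0,2)$. Near any local minimum with non-degenerate Hessian, a rule that uses only block gradients and diagonal Hessian blocks never increases the cost and squares the error, up to a constant, within $(n\kappa)^C$ steps. Here $n$ is the dimension, $\kappa$ measures the departure from orthogonality, and $C$ is an absolute constant. The bound counts block steps, not the arithmetic needed to select them. It rests on a finite termination theorem for relaxed alternating projections in finite dimensions. We apply the result to non-unitary joint diagonalization of noisy matrices.

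**Keywords:** Jacobi algorithms, relaxation, alternating projections, finite termination, manifold optimization.

## 1 Introduction

Since Jacobi's work on the symmetric eigenvalue problem [1], many algorithms have been built from simple transformations that optimize a few variables at a time. Their fast local convergence is usually explained by the structure of the Hessian. Kleinsteuber and Shen [2] proved that a block-Jacobi method with one Newton step per block converges locally quadratically if the blocks are orthogonal with respect to the non-degenerate Hessian at the minimum. This condition holds for exact non-unitary joint matrix diagonalization [3].

The condition is fragile. With noisy data only linear convergence is observed [2, 4], and superlinear convergence is in general not expected of block coordinate descent [5]. Remark 1 of [2] describes orthogonality as necessary and points to the difficulty of finding cheap transformations that have it. For a single sweep of unit Newton steps it is indeed necessary. We ask whether it remains so if the transformations and their Newton directions are kept, and only the order and the lengths of the steps are free.

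To first order this is a question about products of relaxed orthogonal projections. Cyclic products of projections converge in the limit [6], and relaxation can improve the linear rate [7, 8]. Exact termination is known in special situations. For two blocks, an exact step in one and a relaxed step in the other give Richardson's iteration for the Schur complement, which terminates if the factors are the reciprocal eigenvalues, cf. [7]. This can be nested, but the number of steps then grows exponentially with the number of blocks, and the factors may far exceed 2, so that steps increase the cost. Exact products with factors in $[0,2]$ occur for particular finite groups in the study of perfect shuffling [9, 10].

In this work we prove that every finite family of subspaces of a Euclidean space admits an exact product with factors in $(0,2)$ (Theorem 3). For a direct sum, its length is polynomial in the dimension $n$ and a condition number $\kappa$ (Theorem 2). The endpoint 2 cannot be lowered, and polynomial dependence on $n$ and $\kappa$ cannot be avoided. We then show that suitable factors can be learned from the data that a block-Jacobi method computes. This gives local quadratic convergence, per cycle of polynomially many steps, at every minimum with non-degenerate Hessian (Theorem 4).

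These results determine what block Newton steps can achieve; they do not provide a competitor to the full Newton method. Our exponent is large, and we give an efficient procedure for selecting the factors only for one-dimensional blocks.

## 2 Relaxed block-Jacobi-type methods on manifolds

We use the setting of [2]. Let $f\colon M\to\mathbb R$ be smooth on an $n$-dimensional manifold. Let $\mu_x$ be a local parametrization around $x$, with $\mu_x(0)=x$, that depends smoothly on $x$. Fix a decomposition $\mathbb R^n=V_1\oplus\dots\oplus V_N$ into nonzero subspaces. After a change of basis these are coordinate subspaces, and $V_i$ also denotes the corresponding columns of the identity matrix.

Let $g(x)$ and $H(x)$ be the gradient and the Hessian of $f\circ\mu_x$ at $0$. The Newton step in block $i$ with *factor* $\omega$ is

$$x^+=\mu_x(d),\qquad d=-\omega\,V_i\big(V_i^\top H(x)V_i\big)^{-1}V_i^\top g(x).\tag{1}$$

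Let $x^*$ be a local minimum with $H:=H(x^*)$ positive definite. The derivative of $g\circ\mu_{x^*}$ at $0$ is $H$. Hence $\|g(x)\|$ is comparable to the distance from $x$ to $x^*$, and

$$g(\mu_x(d))=g(x)+Hd+O(\|g(x)\|^2+\|d\|^2),\qquad H(x)=H+O(\|g(x)\|).\tag{2}$$

In the coordinate $y=H^{-1}g(x)$, the step (1) reads $y^+=(I-\omega P_i)y+O(\|y\|^2)$, where $P_i=V_i(V_i^\top HV_i)^{-1}V_i^\top H$ is the $H$-orthogonal projection onto $V_i$.

A *schedule* is a finite sequence $(i_t,\omega_t)_{t=1}^L$. We call it *terminating* if

$$(I-\omega_LP_{i_L})\cdots(I-\omega_1P_{i_1})=0.\tag{3}$$

Repeating a schedule thus converges locally quadratically, per repetition, if and only if it is terminating.

In Sections 2.1 and 2.2, lengths and angles refer to the inner product $H$. Let $\kappa=\kappa(H)$ be the least number such that

$$\sum_i\|v_i\|^2\le\kappa\,\Big\|\sum_iv_i\Big\|^2\qquad\text{for all }v_i\in V_i.\tag{4}$$

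Equivalently, $\kappa$ is least with $B\preceq\kappa H$, where $B$ is the block diagonal part of $H$. We have $\kappa\ge1$, with equality exactly in the orthogonal case.

### 2.1 Relaxed coordinate descent

Suppose first that each $V_i$ is spanned by a unit vector $a_i$. A given vector can then be annihilated greedily by steps that are almost reflections. The procedure is related to the reflection method of Motzkin and Schoenberg [11] and to the numbers game [12].

**Algorithm 1** *Annihilation of a vector*

INPUT: $v=\sum_i\xi_ia_i$. Put $\delta=1/(2\sqrt{n\kappa})$.

WHILE $v\ne0$ DO

- STEP 1. Among the indices with $\xi_i\ne0$, choose $i$ maximizing $r=\operatorname{sign}(\xi_i)\langle a_i,v\rangle$.
- STEP 2. Put $\omega=\min\{2-\delta,|\xi_i|/r\}$ and replace $v$ by $(I-\omega P_i)v$.

**Theorem 1.** *If all blocks are one-dimensional, there is a terminating schedule of length at most $3n^3\kappa$ with factors in $(0,\,2-1/(2\sqrt{n\kappa})]$.*

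*Proof.* Since $\|v\|^2=\sum_i\xi_i\langle a_i,v\rangle$, we have $\|v\|^2/\|\xi\|_1\le r\le\|v\|$. A step lowers $\|\xi\|_1$ by $\omega r$ and $\|v\|^2$ by $\omega(2-\omega)r^2$. Zero coordinates remain zero.

Consider a run of steps that create no new zero, so that $\omega=2-\delta\ge3/2$. Normalize $\|v\|=1$ at its start. Then $\|\xi\|_1\le\sqrt{n\kappa}$ by (4), and hence $\sum\omega r\le\sqrt{n\kappa}$ over the run. The total loss in $\|v\|^2$ is at most $\delta\sqrt{n\kappa}=1/2$. Therefore $r\ge1/(2\sqrt{n\kappa})$ throughout, and the run has at most $4n\kappa/3$ steps.

So Algorithm 1 stops within $3n^2\kappa$ steps. Applying it to a nonzero vector in the range of the product built so far lowers the rank of that product. At most $n$ applications give (3). ∎

Two coordinates already show the limits of any such result.

**Proposition 1.** *Let $n=2$ and let $V_1,V_2$ meet at an angle $\vartheta\in(0,\pi/2)$. Every terminating schedule with factors in $[0,2]$ has length at least $\sqrt\kappa$. Moreover, there is a vector from which every sequence of steps $I-\omega P_i$ with $0\le\omega\le2/(1+\sin\vartheta)$ converges at best linearly.*

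*Proof.* Place the lines $V_i^\perp$ at polar angles $\pm\vartheta/2$ and start at polar angle $0$. Suppose a vector makes the signed angle $\alpha$ with $V_i^\perp$, where $|\alpha|<\pi/2$. A step multiplies $\tan\alpha$ by $1-\omega$ and the length by at least $\cos\alpha$. Inductively, $|\alpha|\le(t-\frac12)\vartheta$ before step $t$, as long as this bound is below $\pi/2$. Termination therefore requires
$$L>\pi/(2\vartheta)\ge(1-\cos\vartheta)^{-1/2}=\sqrt\kappa.$$

Put $a=\tan(\pi/4-\vartheta/2)$. Up to orientation, the sector of polar angles $[-\pi/4,\pi/4]$ is given by $\tan\alpha\in[-1/a,a]$. It is invariant if $-a^2\le1-\omega\le1$, and $1+a^2=2/(1+\sin\vartheta)$. In this sector a step multiplies the length by at least $\cos(\pi/4+\vartheta/2)>0$. ∎

The threshold is Young's optimal relaxation factor [7], which tends to 2 as $\vartheta\to0$. For even $n$, an orthogonal sum of $n/2$ copies of this example requires at least $n\sqrt\kappa/2$ steps.

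### 2.2 Finite termination of relaxed block-coordinate descent

For larger blocks one scalar cannot set a block of coordinates to zero, and the above argument fails. The conclusion nevertheless persists.

**Theorem 2.** *There is an absolute constant $C$ such that every direct decomposition of an $n$-dimensional Euclidean space has a terminating schedule of length at most $(n\kappa)^C$ with factors in $(0,\,2-2^{-(n\kappa)^C}]$.*

**Theorem 3.** *Let $P_1,\dots,P_N$ be arbitrary orthogonal projections on a finite-dimensional Euclidean space. Some finite product of maps $I-\omega P_i$, each with its own $\omega\in(0,2)$, equals the orthogonal projection onto $\bigcap_i\ker P_i$.*

Both proofs use a product that leaves one block and its orthogonal complement exactly invariant, and damps the complement more strongly than the block. We construct it in Lemmas 1 to 5. Averaging by conjugation is an idea familiar from control theory and dynamical decoupling [13, 14].

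We use orthonormal coordinates and assume for now only that the ranges $V_i$ of the $P_i$ span $\mathbb R^n$. For matrices, $\|\cdot\|$ is the spectral norm and $\langle\cdot,\cdot\rangle$ is the Frobenius product. A *letter* is a map

$$T_i(s)=I-(1-s)P_i,\qquad -1\le s\le1,$$

and a *word* is a product of letters. A word is *strict* if all its letters have $s>-1$. After deleting letters with $s=1$, a strict word is a schedule with factors in $(0,2)$. Note that $T_i(e^{-t})=e^{-tP_i}$ and that $R_i:=T_i(-1)$ is an orthogonal involution.

Let $\Gamma$ be a product of $k$ independent random matrices, each equal to $I$ with probability $1/2$ and to each $R_i$ with probability $1/(2N)$. Put

$$A_k=\sum_i\mathbb E\,\Gamma P_i\Gamma^\top.$$

**Lemma 1.** *If the sum of the $V_i$ is direct, then $\|A_k-I\|_F\le n\sqrt{\kappa/k}$. If instead the $P_i$ have no common invariant subspace other than $0$ and $\mathbb R^n$, then $A_k$ converges to a multiple of $I$.*

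*Proof.* The maps $\mathcal P_iZ=(Z-R_iZR_i)/2$ are orthogonal projections on the space of matrices. So $\mathcal M=1-\frac1N\sum_i\mathcal P_i$ is self-adjoint with spectrum in $[0,1]$, and $A_k=\mathcal M^k\sum_iP_i$. The limit of $A_k$ exists, is symmetric and is annihilated by all $\mathcal P_i$. Its eigenspaces are thus invariant under all $P_i$, which gives the second claim.

In the direct case, let $E_i$ be the projection onto $V_i$ along the other blocks, and put $F_i=P_i-E_i=-E_i(I-P_i)$. Then $\mathcal P_iF_i=F_i$ and $\sum_iF_i=\sum_iP_i-I$. By (4), $\sum_i\|F_i\|_F^2\le n\kappa$. For $\|Z\|_F=1$, the Cauchy–Schwarz inequality gives

$$\langle A_k-I,Z\rangle=\sum_i\langle F_i,\mathcal P_i\mathcal M^kZ\rangle\le\Big(n\kappa N\,\langle(1-\mathcal M)\mathcal M^{2k}Z,Z\rangle\Big)^{1/2}.$$

Now use $N\le n$ and $(1-\lambda)\lambda^{2k}\le1/k$ on $[0,1]$. ∎

In Lemmas 2 to 5 we assume one of these two cases. Put $\gamma=1/(5n^3)$, and fix an even $k\ge2$ and a scalar $c$ with

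$$\|A_k-cI\|_F\le\gamma/20.\tag{5}$$

In particular $|c|\le N+1$. In the direct case we take $c=1$ and the least even $k\ge10^4n^8\kappa$.

Let $q=\max\{n,N,k\}$. We call a quantity *polynomial* if it is at most $q^{O(1)}$, and *moderate* if it is at most $2^{q^{O(1)}}$, with absolute implied constants. A product of polynomially many numbers with a common moderate bound is moderate.

**Lemma 2.** *Let $P=P_j$. There is a sum $Q=\sum_ac_aQ_a$ of at most $n^2+1$ terms with*

$$\|Q-(cI-\gamma P)\|_F\le\gamma/10,\qquad c_a\ge0,\qquad\sum_ac_a\le2N,$$

*where $Q_a=\Gamma_aP_{i_a}\Gamma_a^\top$ and $\Gamma_a$ is a product of at most $k$ of the $R_i$.*

*Proof.* Consider the compact convex set of all matrices $\sum_i\mathbb E[w_i(\Gamma)\Gamma P_i\Gamma^\top]$ with weight functions $0\le w_i\le2$. Let $\|Z\|_F=1$ and $h_i(\Gamma)=\langle Z,\Gamma P_i\Gamma^\top\rangle$. The support function of the set at $Z$ is $\sum_i\mathbb E(h_i+|h_i|)$.

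Let $\pi$ be the distribution of a product of $k/2$ of our random matrices. Then $\Gamma$ is distributed as $a^\top b$, where $a,b$ are independent with law $\pi$. The matrix with entries

$$\sqrt{\pi(a)\pi(b)}\;h_j(a^\top b)=\sqrt{\pi(a)\pi(b)}\;\langle aZa^\top,bPb^\top\rangle$$

has rank at most $n^2$, trace $z:=\langle Z,P\rangle$, and squared Frobenius norm $\mathbb Eh_j^2$. Hence $\mathbb Eh_j^2\ge z^2/n^2$. As $|h_j|\le n$,

$$\mathbb E|h_j|\ge z^2/n^3\ge-\gamma z-\gamma^2n^3/4=-\gamma z-\gamma/20.$$

By (5), the support function is at least $\langle Z,cI-\gamma P\rangle-\gamma/10$ for every such $Z$. So the set contains a point $Q$ within $\gamma/10$ of $cI-\gamma P$. Carathéodory's theorem bounds the number of terms. ∎

Write $\operatorname{ad}_XZ=XZ-ZX$ and $\operatorname{Ad}_WZ=WZW^{-1}$. Let $\mathfrak g$ be the Lie algebra generated by the $P_i$, of dimension $D\le n^2$. It is spanned by the *monomials* $\operatorname{ad}_{P_{i_1}}\cdots\operatorname{ad}_{P_{i_r}}P_{i_0}$ of depth $r\ge0$. These may be arbitrarily close to linearly dependent, even for bounded $\kappa$. To obtain uniform estimates we use a norm adapted to them. The counting argument below is modelled on Bochi [15].

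**Lemma 3.** *Let $\theta=2D^{2D}$. There is a norm $\|\cdot\|_*$ on $\mathfrak g$ with $\|\operatorname{ad}_{P_i}\|_*\le\theta$ whose unit ball is the convex hull of the elements $\pm\theta^{-r}Y$, where $Y$ is a monomial of depth $r<D$.*

*Proof.* First define the ball as the closed convex hull of these elements for all depths. It is bounded, since $\operatorname{ad}_{P_i}$ is self-adjoint with eigenvalues in $\{-1,0,1\}$. By construction, $\|\operatorname{ad}_{P_i}\|_*\le\theta$.

By John's theorem there is a Euclidean norm with $|X|\le\|X\|_*\le\sqrt D|X|$. Choose a basis that is orthonormal for it and Frobenius-orthogonal, with Frobenius lengths $\lambda_a$. In this basis the $(a,b)$ entry of $\operatorname{ad}_{P_i}$ is bounded in modulus both by $\sqrt D\theta$ and by $\lambda_b/\lambda_a$.

An entry of a product of $D$ such operators is a sum over $D^{D-1}$ paths of $D+1$ indices. Every path contains a closed subpath, which contributes a factor of at most 1 by the second bound. The product therefore has $*$-norm at most

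$$\sqrt D\cdot D\cdot D^{D-1}(\sqrt D\theta)^{D-1}=D^{3D/2}\theta^{D-1}\le\theta^D/2.$$

So the generators of depth at least $D$ have norm at most $1/2$. They do not affect the support function of the ball and can be omitted. ∎

Comparing eigenvalues gives, for $s\neq0$,

$$\operatorname{Ad}_{T_i(s)}=1+\tfrac{s-s^{-1}}2\operatorname{ad}_{P_i}+\big(\tfrac{s+s^{-1}}2-1\big)\operatorname{ad}_{P_i}^2.$$

We shall use the following two facts.

**(F1)** If $W$ is a word of polynomial length whose letters have $|s|\ge1/4$, then $\operatorname{Ad}_W$ preserves $\mathfrak g$, and it and its inverse have moderate $*$-norm.

**(F2)** Let $\mathcal A$ be an operator of moderate $*$-norm on a subspace of $\mathfrak g$, and let $1/r$ be moderate. Let $\psi$ be holomorphic near the closed $r$-neighbourhood of its spectrum, with $\psi(\bar z)=\overline{\psi(z)}$. Then $\|\psi(\mathcal A)\|_*$ is at most a moderate multiple of the supremum of $|\psi|$ on that neighbourhood. The multiple does not depend on $\psi$.

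The first fact follows from the displayed formula. For the second, let $\lambda_j$ be the eigenvalues of $\mathcal A$, with multiplicity. The Cayley–Hamilton theorem gives

$$(z-\mathcal A)^{-1}=\sum_j\frac{(\mathcal A-\lambda_1)\cdots(\mathcal A-\lambda_{j-1})}{(z-\lambda_1)\cdots(z-\lambda_j)}.$$

Insert this in Cauchy's formula on the boundary of the neighbourhood. This expresses $\psi(\mathcal A)$ as a polynomial in $\mathcal A$ of degree less than $D$, with coefficients of the required size.

Next we show that a short word can absorb small errors exactly. This is a quantitative form of Krener's accessibility argument [16].

**Lemma 4.** *Let $0<\epsilon\le1/4$ with $1/\epsilon$ polynomial. There is a word $K$ of at most $2D^2$ letters $T_i(e^{-\epsilon})$ with the following property. Let $\Phi=W'KW''$ be a word of polynomial length whose letters have $|s|\ge1/2$. Then there is $\eta\in(0,1)$, with $1/\eta$ moderate, such that for all $X\in\mathfrak g$ with $\|X\|_*\le\eta$ the matrix $\Phi e^X$ is a word of the same length whose letters have $s\ge-e^{-\eta}$.*

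*Proof.* By interpolation at its three eigenvalues, $\operatorname{ad}_{P_i}$ is a quadratic polynomial in $\operatorname{Ad}_{T_i(e^{-\epsilon})}$ with coefficients $O(\epsilon^{-2})$. By Lemma 3, every element of the unit ball is therefore a linear combination of elements $\operatorname{Ad}_wP_i$, where $w$ consists of at most $2D-2$ such letters. The sum of the absolute coefficients is moderate.

We construct $K$ in $D$ stages. Suppose that a word $K'$ and elements $Z_1,\dots,Z_{a-1}$ have been chosen. Take a functional $\lambda$ of dual norm 1 that vanishes on these elements. By (F1), the norm of $\lambda\circ\operatorname{Ad}_{K'}$ has moderate reciprocal. Hence there are $w$ and $i$ such that $Z_a:=\operatorname{Ad}_{K'w}P_i$ has $1/|\lambda(Z_a)|$ moderate. Replace $K'$ by $K'wT_i(e^{-\epsilon})$ and mark the last letter.

All these words have length at most $2D^2$. So there is one moderate $M_0$ such that each $Z_a$ has norm at most $M_0$ and distance at least $1/M_0$ from the span of its predecessors. By back substitution, the $Z_a$ form a basis whose coordinate functionals have norm at most $M_0(1+M_0^2)^D$, which is moderate.

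Define $\Phi(u,\delta)$ by multiplying the parameter $s$ of the $a$-th marked letter by $e^{u_a}$, and every negative parameter by $e^{-\delta}$. For $|u_a|\le\epsilon$ and $0\le\delta\le\epsilon$ this is a word. Put

$$S_a=(\partial_{u_a}\Phi(u,\delta))\,\Phi(u,\delta)^{-1},\qquad S_0=(\partial_\delta\Phi(u,\delta))\,\Phi(u,\delta)^{-1}.$$

These are sums of terms $\pm\operatorname{Ad}_WP_i$, with $W$ an initial part of the word. By (F1), they and their first derivatives lie in $\mathfrak g$ and have moderate norm. At the origin $S_a=\operatorname{Ad}_{W'}Z_a$. So on a box whose radius has moderate reciprocal, $S_1,\dots,S_D$ form a basis with moderate coordinate functionals.

Let $\tilde X=\operatorname{Ad}_\Phi X$ and solve

$$\sum_a\dot u_a\,S_a(u,\eta t)=\tilde X-\eta\,S_0(u,\eta t),\qquad u(0)=0.$$

Inside the box, $\|\dot u\|$ is at most a moderate multiple of $\eta$. For a suitable $\eta$ with moderate reciprocal, the solution thus remains in the box for $0\le t\le1$. Both $\Phi(u(t),\eta t)$ and $\Phi e^{tX}$ solve $\dot Y=\tilde XY$ with $Y(0)=\Phi$. Hence $\Phi e^X=\Phi(u(1),\eta)$. ∎

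We can now construct the required product. Its exact invariance comes from the Borsuk–Ulam theorem: a continuous map from the $d$-sphere to $\mathbb R^d$ takes equal values at some antipodal pair. We use it in the manner of the Hobby–Rice theorem [17].

**Lemma 5.** *Let $P=P_j\neq0$. There is a word $\Phi$ satisfying the hypotheses of Lemma 4 that commutes with $P$, and a number $\rho\in(0,1)$ with $1/(1-\rho)$ polynomial, such that*

$$\|\Phi w\|\le\rho\,\|\Phi v\|\qquad\text{for all unit vectors }v\in V_j,\ w\in V_j^\perp.\tag{6}$$

*Proof.* Let $\tau>0$ be small. Take $K$ from Lemma 4 with $\epsilon=\tau^2$, and let $K(t)$ be obtained by replacing $\epsilon$ with $t\epsilon$ in all its letters. With the notation of Lemma 2, define for $0\le t\le1$

$$\Psi(t)=K(t)\prod_ae^{-t\tau c_aQ_a},\qquad\Psi(-t)=R_j\Psi(t)R_j.$$

Since $\Psi(0)=I$, this path is continuous on $[-1,1]$. Each exponential equals $\Gamma_aT_{i_a}(e^{-t\tau c_a})\Gamma_a^\top$, so $\Psi(t)$ is a word of polynomial length.

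Let $p=n^2+1$. For $t$ on the boundary of the cube $[-1,1]^p$, put $\Phi_t=\Psi(t_1)\cdots\Psi(t_p)$. Then $\Phi_{-t}=R_j\Phi_tR_j$. By the Borsuk–Ulam theorem, $\Phi_t=\Phi_{-t}$ for some $t$, and this word $\Phi$ commutes with $P$. Some coordinate of $t$ is $\pm1$, so $\Phi$ contains $K$.

The word $\Phi$ is a product of exponentials whose exponents have total norm at most $\sigma=p(2N\tau+2D^2\tau^2)$. If $\sigma\le1$, it differs from $I$ plus the sum of the exponents by at most $\sigma^2$. The exponents coming from $K$ contribute at most $2pD^2\tau^2$. Both $Q$ and $R_jQR_j$ lie within $\gamma/10$ of $cI-\gamma P$.

Put $\zeta=\sum_l|t_l|\in[1,p]$, $\alpha=1-\tau\zeta c$ and $\beta=\tau\zeta\gamma$. Choose $1/\tau$ polynomial and so large that

$$\sigma^2+2pD^2\tau^2\le\tau\gamma/10,\qquad\tau p(N+1)\le1/4.$$

Then all letters have $|s|\ge1/2$, and

$$\|\Phi-\alpha I-\beta P\|\le\beta/4,\qquad 3/4\le\alpha\le5/4,\qquad\tau\gamma\le\beta\le1/4.$$

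So $\|\Phi w\|\le\alpha+\beta/4$ and $\|\Phi v\|\ge\alpha+3\beta/4$. This gives (6) with $\rho=1-\tau\gamma/4$. ∎

By Lemma 4 with $X=0$, the matrix $\Phi$ is also a strict word.

*Proof of Theorem 3.* Every word is the identity on $\bigcap_i\ker P_i$. The orthogonal complement of this space is an orthogonal sum of minimal invariant subspaces. It suffices to annihilate each of these and to concatenate the resulting words. We may thus assume the second case of Lemma 1.

Let $W_0$ be a strict word of minimal rank, and suppose $W_0\ne0$. Choose $v$ and $j$ with $P_jW_0v\ne0$, and take $\Phi$ from Lemma 5. By (6), for large $m$ the strict word $W=\Phi^mW_0$ satisfies $\|P_jWv\|>\|(I-P_j)Wv\|$.

The symmetric matrices $W^\top T_j(s)W$ are words, since transposition reverses a word. They vanish on $\ker W$. On its orthogonal complement they are positive definite for $s=1$ and have a negative eigenvalue for $s=-1$. For some $s\in(-1,1)$ we therefore obtain a strict word of smaller rank, a contradiction. ∎

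This argument doubles the length whenever it lowers the rank. For Theorem 2 we instead remove one whole block at additive cost. From now on the sum is direct and $N\ge2$. Put $P=P_N$ and $U=V_1+\dots+V_{N-1}$, and let $E$ be the projection onto $V_N$ along $U$. Define

$$X_0=E^\top-P=(I-P)E^\top P.$$

Then $X_0^2=0$ and $e^{-X_0}E^\top=(I-X_0)(P+X_0)=P$. As $E^\top$ has range $U^\perp$,

$$(I-P)e^{-X_0}\quad\text{vanishes on }U^\perp.\tag{7}$$

**Lemma 6.** *The matrix $X_0$ lies in $\mathfrak g$, and $\|X_0\|_*$ is moderate.*

*Proof.* Let $P_U$ be the orthogonal projection onto $U$. Form the average $A_k$ using only the first $N-1$ blocks, and call it $A$. It is symmetric and vanishes on $U^\perp$. Since (4) is inherited by subfamilies, Lemma 1 gives $\|A-P_U\|\le1/100$. By (F1), $\operatorname{ad}_A$ preserves $\mathfrak g$ and has moderate norm.

In a common eigenbasis of $A$ and $P_U$ one sees that $\operatorname{ad}_{P_U}=\psi(\operatorname{ad}_A)$, where $\psi$ is constantly equal to $l$ near $l\in\{-1,0,1\}$. By (F2) with $r=1/10$, also $\operatorname{ad}_{P_U}$ preserves $\mathfrak g$ and has moderate norm. The same then holds for

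$$\mathcal L=\tfrac12(\operatorname{ad}_P^2-\operatorname{ad}_P)\operatorname{ad}_{P_U},\qquad\mathcal LZ=(I-P)(P_UZ-ZP_U)P.$$

Put $G=PP_UP$ and $Y=\mathcal LP=(I-P)P_UP$. From $P_U^2=P_U$ we get $(I-P)P_UY=Y(I-G)$, and hence

$$\mathcal L(YG^l)=YG^l(I-2G)\qquad(l\ge0).$$

So the span of the $YG^l$ lies in $\mathfrak g$, and $(1+\mathcal L)/2$ acts on it as right multiplication by $I-G$. For $v\in V_N$, (4) gives $\|v-P_Uv\|^2\ge\|v\|^2/\kappa$. The spectrum of $I-G$ thus lies in $[1/\kappa,1]$. By (F2) with $\psi(z)=1/z$ and $r=1/(2\kappa)$, the matrix $Y(I-G)^{-1}$ lies in $\mathfrak g$ and has moderate norm.

Finally, $E^\top=E^\top P$ fixes $U^\perp$, so $E^\top(P-G)=(I-P_U)P$. Multiplying on the left by $I-P$ gives $X_0(I-G)=-Y$. ∎

*Proof of Theorem 2.* Take $\Phi$ from Lemma 5 for $P=P_N$, and $\eta$ from Lemma 4. Since $\Phi$ commutes with $P$, the operator $\operatorname{Ad}_\Phi$ preserves the space

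$$\{Z\in\mathfrak g: Z=(I-P)ZP\},$$

which contains $X_0$. By (6) it contracts the spectral norm on this space by the factor $\rho$. Its eigenvalues there have modulus at most $\rho$.

Apply (F2) with $\psi(z)=z^m$ and $r=(1-\rho)/2$. By Lemma 6, the $*$-norm of $X_m=\Phi^mX_0\Phi^{-m}$ is at most a moderate multiple of $((1+\rho)/2)^m$. Hence $\|X_m\|_*\le\eta$ for some polynomial $m$. By Lemma 4,

$$W_N=(I-P)\,(\Phi e^{-X_m})\,\Phi^m$$

is a word of polynomial length with all factors at most $1+e^{-\eta}\le2-\eta/2$. Moreover, $W_N=\Phi^{m+1}(I-P)e^{-X_0}$, which vanishes on $U^\perp$ by (7).

A terminating word for the first $N-1$ blocks in $U$ acts on the whole space as $I-P_U$. Following it by $W_N$ therefore gives zero. For one block a single step suffices. Passing to a subfamily increases neither the dimension nor $\kappa$, so induction yields a concatenation of $N\le n$ words with a common polynomial bound on their lengths. Since $q=O(n^8\kappa)$, the theorem follows. ∎

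### 2.3 Step-size selection on manifolds

A terminating schedule depends on the unknown Hessian at $x^*$. We replace that Hessian by a model $S$ fitted to the observed block data. As in Gay's analysis of Broyden's method [18], the model need not converge: each round either reduces the error or reveals new information.

Suppose a schedule is run from $x^{(0)}$, with iterates $x^{(t)}$ and steps $d_t$ given by (1). Put $g^{(t)}=g(x^{(t)})$, $e=\|g^{(0)}\|$ and $z_t=d_1+\dots+d_t$. For a symmetric matrix $S$, collect the residuals

$$\begin{aligned}
&e^{-1}V_{i_t}^\top\big(g^{(0)}+Sz_{t-1}-g^{(t-1)}\big),\qquad V_{i_t}^\top\big(S-H(x^{(t-1)})\big)V_{i_t}\qquad(1\le t\le L),\\
&e^{-1}\big(g^{(0)}+Sz_L-g^{(L)}\big)
\end{aligned}\tag{8}$$

in a vector $\Lambda S-b$, with $\Lambda$ linear. Apart from the data of the steps, (8) needs only the $N$ block gradients at the first and the last point. Put $\nu=n(n+1)/2$ and $J=2\nu+2$.

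**Algorithm 2** *Block-Jacobi cycle with learned factors on a manifold $M$*

INPUT: $x_0\in M$. Let $B_0$ be the block diagonal part of $H(x_0)$.

FOR $p=0,\dots,J-1$ DO

- STEP 1. Put $e_p=\|g(x_p)\|$. Stop if $e_p=0$.
- STEP 2. Let $S_p$ be the positive definite matrix minimizing
$$\operatorname{tr}(B_0^{-1}S)+\operatorname{tr}(B_0S^{-1})+\sum_{l<p}\|\Lambda_lS-b_l\|^2/e_l.\tag{9}$$
- STEP 3. Choose a schedule as in Theorem 2 for the inner product $S_p$.
- STEP 4. Run it from $x_p$ with the steps (1). Call the result $x_{p+1}$, and record $\Lambda_p,b_p$ from (8).

The function (9) is strictly convex and has compact sublevel sets in the positive definite cone, so $S_p$ is well defined.

**Theorem 4.** *Let $x^*$ be a local minimum of the smooth function $f$ with non-degenerate Hessian, and let the direct decomposition into blocks be arbitrary. For $x_0$ sufficiently close to $x^*$, Algorithm 2 takes at most $(2n\kappa)^{C'}$ block Newton steps, where $C'$ is an absolute constant. Every nonzero step decreases $f$, and the output $x$ satisfies*

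$$\operatorname{dist}(x,x^*)\le C_f\operatorname{dist}(x_0,x^*)^2.$$

*Distances are taken in a fixed chart. The constant $C_f$ and the neighbourhood depend on the problem.*

*Proof.* Implied constants may depend on the problem, but not on $x_0$. If some $e_p$ vanishes, the estimates below show that $x_p$ is near $x^*$ and hence equal to it. So we assume $e_p>0$ throughout.

We first show by induction on $p$ that, for small $e_0$, the minimum of (9) is at most $3n\kappa$ and

$$\|\Lambda_p\|=O(1),\qquad\|\Lambda_pH-b_p\|=O(e_p),\qquad e_{p+1}=O(e_p).\tag{10}$$

By (10) for the earlier rounds, the value of (9) at $S=H$ is at most $n+n\kappa+O(e_0)\le3n\kappa$. Thus $(3n\kappa)^{-1}B_0\preceq S_p\preceq3n\kappa B_0$, and $\kappa(S_p)\le9n^2\kappa^2$. Theorem 2 gives the claimed bound on the number of steps and keeps the factors uniformly below 2. All steps of the round are then $O(e_p)$, and (2) gives $g^{(t)}=g^{(0)}+Hz_t+O(e_p^2)$. This implies (10).

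If $d$ is the step (1) for factor 1, the step for factor $\omega$ changes $f$ by

$$-\omega(1-\omega/2)\,d^\top H(x)d+O(\omega^3\|d\|^3).$$

For $d\ne0$ and small $e_0$, this is negative.

Next put $r_p=\|\Lambda_pS_p-b_p\|$ and $y_t=S_p^{-1}g^{(0)}+z_t=O(e_p)$. By (8), the block gradient used in step $t$ is $V_{i_t}^\top S_py_{t-1}+O(e_pr_p)$. The block Hessian is $V_{i_t}^\top S_pV_{i_t}+O(r_p)$, and both it and $V_{i_t}^\top S_pV_{i_t}$ have bounded inverses. With the $S_p$-orthogonal projections $\hat P_i$, we obtain

$$y_t=(I-\omega_t\hat P_{i_t})y_{t-1}+O(e_pr_p).$$

The schedule terminates for $S_p$, so $y_L=O(e_pr_p)$. The last residual in (8) now gives

$$e_{p+1}=O(e_pr_p).\tag{11}$$

We bound the product of the $r_p$ by the determinant argument of recursive least squares, cf. [19]. On the $\nu$-dimensional space of symmetric matrices, put

$$\mathcal G_p=1+\sum_{l<p}\Lambda_l^\top\Lambda_l/e_l.$$

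By (10) and the bound on (9), $\|\mathcal G_p^{1/2}(S_p-H)\|_F=O(1)$. Hence $r_p=O(\|\Lambda_p\mathcal G_p^{-1/2}\|+e_p)$. On the other hand,

$$\det\mathcal G_{p+1}/\det\mathcal G_p\ge1+\|\Lambda_p\mathcal G_p^{-1/2}\|^2/e_p.$$

Together with (11), this yields

$$e_{p+1}^2/e_p^2=O\big(e_p\det\mathcal G_{p+1}/\det\mathcal G_p\big).$$

Multiply these estimates over $p<J$. By (10), $e_p=O(e_0)$ and $e_J=O(e_p)$, so $\det\mathcal G_J=O(e_J^{-\nu})$. We get $e_J^{\nu+2}=O(e_0^{J+2})$, that is, $e_J=O(e_0^2)$. ∎

**Remark 1.** For each index sequence, STEP 3 is a system of polynomial equations and inequalities in the factors, so it can be carried out by a finite search. We do not know an efficient procedure for general blocks. For one-dimensional blocks one may use the explicit schedules of Theorem 1, and the proof of Theorem 4 is unchanged.

## 3 Applications in Signal Separation and Shuffling

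Let $C_1,\dots,C_r$ be real symmetric $m\times m$ matrices. Non-unitary joint diagonalization, as treated in [2], minimizes

$$f(X)=\tfrac14\sum_l\|\operatorname{off}(X^\top C_lX)\|_F^2$$

over the oblique manifold of invertible matrices with unit columns. Here $\operatorname{off}$ deletes the diagonal. For $Z$ with zero diagonal, $\mu_X(Z)$ is obtained by normalizing the columns of $X(I+Z)$. The block $V_{ij}$, $i<j$, consists of the entries $z_{ij}$ and $z_{ji}$, so a step changes two columns of $X$. Theorem 4 applies with $n=m(m-1)$.

**Corollary 1.** *For arbitrary data $C_1,\dots,C_r$, iterating Algorithm 2 with these two-column transformations converges locally to every local minimum with non-degenerate Hessian. The cost is monotone, and the convergence is quadratic per cycle of at most $(m\kappa)^{O(1)}$ transformations.*

At an exact joint diagonalizer the blocks are orthogonal [3]. Suppose its Hessian is non-degenerate and the data are perturbed by small noise of size $\varepsilon$. By the implicit function theorem there is a nearby non-degenerate minimum with $\kappa=1+O(\varepsilon)$. The cycle length is then polynomial in $m$ alone. The linear convergence observed in [2] is therefore not forced by the basic transformations or their Newton directions.

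Theorem 3 also has a consequence outside optimization. Angel and Holroyd [9] studied exactly uniform shuffles made of lazy transpositions. More generally, a finite group $G$ is *mixable* if $a_1^{\epsilon_1}\cdots a_L^{\epsilon_L}$ is uniformly distributed for some $a_t\in G$ and independent, possibly biased, random $\epsilon_t\in\{0,1\}$. Amir, Blachar, Ghosh and Vishne [10] proved this for many families of groups and identified quotients of odd order as an obstruction. There is no other obstruction.

**Corollary 2.** *A finite group is mixable if and only if it has no nontrivial quotient of odd order.*

*Proof.* If $a$ has odd order, $(1-p)I+pa$ is invertible in the regular representation for all $p\in[0,1]$. So a nontrivial group of odd order is not mixable. Since mixability passes to quotients, the condition is necessary.

Suppose $G$ is generated by involutions $a_i$. In the regular representation, $P_i=(I-a_i)/2$ is an orthogonal projection, and

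$$I-\omega P_i=(1-\omega/2)I+(\omega/2)a_i.$$

By Theorem 3, a product of such maps with $\omega/2\in(0,1)$ is the projection onto the constant functions. Hence $G$ is mixable.

Now let $G\ne1$ have no nontrivial quotient of odd order. Its order is even, so its involutions generate a nontrivial normal subgroup $G_0$, which is mixable. By induction on the order, so is $G/G_0$. Lift a mixing product for the quotient to $G$ and multiply it by an independent one for $G_0$. The result is uniform on $G$. ∎
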